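# Thin Minimum Spanning Trees with Degree Violation One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimum spanning trees (MSTs) with a degree bound $B_v$ at each vertex $v$. Let $k$ be the number of distinct costs in an MST, let $B=\max_v B_v$, and let $x$ be a fractional MST that obeys the bounds. Ravi and Singh found an MST with degrees at most $B_v+k$. Singh and Lau improved this to $B_v+1$, which is optimal unless P = NP.

We find an MST with degrees at most $B_v+1$ that also has at most $O((kB)^4)\,x(\delta(S))$ edges in every cut $\delta(S)$. The factor is independent of the size of the graph, so the tree is $O(1)$-thin when $k$ and $B$ are bounded. For arbitrary $B$, allowing degree $\lfloor(1+\varepsilon)B_v\rfloor+1$ gives the factor $O((k/\varepsilon)^4)$. The proof uses two results from the recent preprints on the strong thin tree conjecture.

## 1 Introduction

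In the minimum degree minimum spanning tree (MDMST) problem we are given a connected graph $G=(V,E)$ with $n$ vertices, edge costs $c$, and positive integer bounds $B_v\le n-1$. We seek an MST that obeys the bounds. The Hamiltonian path problem is a special case, so an efficient algorithm must be allowed to exceed some bounds.

A degree bound limits the load on a cut with a single vertex on one side. It is natural to ask for control of all other cuts as well. Given a fractional spanning tree $x$, call a tree $T$ *$\alpha$-thin* if
$$|\delta_T(S)|\le \alpha\,x(\delta(S))\qquad\text{for all } S\subseteq V.$$
We ask whether an MST with the best possible degree guarantee can also be thin.

### 1.1 Previous Work

Fürer and Raghavachari [8] obtained degree violation one in unweighted graphs; see [6] for faster algorithms. Ravi and Singh [15] gave an algorithm that either shows the bounds to be infeasible or returns an MST with degrees at most $B_v+k$. Goemans [9] reduced the violation to two, and Singh and Lau [17] reduced it to one. The last two results also solve the bounded degree problem (BDMST), in which the tree must cost no more than the cheapest tree obeying the bounds. None of these results bounds the thinness.

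Asadpour et al. [2] found $O(\log n/\log\log n)$-thin trees. Bansal [3] achieved the same thinness together with degree violation two. His rounding preserves marginals, so it turns a fractional MST into an MST. It is the closest earlier result to ours.

Building on Anari and Oveis Gharan [1], two preprints of OpenAI [14] prove the strong thin tree conjecture and construct $O(1)$-thin trees in polynomial time. Their guarantee bounds degrees and cost only up to constant factors. Blauth and Zenklusen [7] round with no loss in cost while keeping a laminar family of cuts thin.

### 1.2 Our Work and Contributions

Let $MST_{LP}$ be the set of convex combinations $x$ of MSTs such that $x(\delta(v))\le B_v$ for all $v$. If it is empty, no MST obeys the bounds.

**Theorem 1.** *There is an algorithm which, given an MDMST instance and a rational $\varepsilon\in(0,1]$, runs in time polynomial in the input size and $1/\varepsilon$. It either shows that $MST_{LP}$ is empty or, for any prescribed rational $x\in MST_{LP}$ and weights $w\ge0$, returns an MST $T$ such that*

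1. *$\deg_T(v)\le\lfloor(1+\varepsilon)B_v\rfloor+1$ for every vertex $v$;*
2. *$T$ is $O((k/\varepsilon)^4)$-thin with respect to $x$;*
3. *$w(T)\le(1+\varepsilon)\,w(x)$.*

*In particular, for $\varepsilon=1/(B+1)$ the MST has degrees at most $B_v+1$ and is $O((kB)^4)$-thin.*

The degree guarantee $B_v+1$ holds for all $k$ and $B$. Thus Theorem 1 contains the main theorem of [15] and the MDMST guarantee of [17].

| | Degree | Thinness | Cost |
|---|---|---|---|
| Ravi and Singh [15] | $B_v+k$ | none | MST |
| Singh and Lau [17] | $B_v+1$ | none | MST |
| Bansal [3] | $B_v+2$ | $O(\log n/\log\log n)$ | MST |
| OpenAI [14] | $O(B_v)$ | $O(1)$ | $O(1)\cdot$MST |
| Theorem 1 | $B_v+1$ | $O((kB)^4)$ | MST |

We have not removed the dependence on $k$ and $B$. When $kB$ is large, the thinness in [3] is better than ours.

Two consequences do not involve $k$.

**Corollary 1.** *Let $x$ be an optimal solution of the LP relaxation of a BDMST instance with non-negative costs, and let $0<\varepsilon\le1/(B+1)$. In time polynomial in the input size and $1/\varepsilon$ we can find an $O(\varepsilon^{-4})$-thin spanning tree with degrees at most $B_v+1$ and cost at most $(1+\varepsilon)c(x)$.*

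**Corollary 2.** *Every $\ell$-regular $\ell$-edge-connected graph has a spanning tree of maximum degree at most three that contains an $O(1/\ell)$ fraction of every cut.*

The proof has two parts.

- We replace $x$ by the average of $O((k/\varepsilon)^4)$ MSTs, increasing no cut by more than a factor $1+\varepsilon$. Every tree in the support of this average is thin. The scheme is that of [14]: shortcut matrices [1], continuous capacities, a second vector representation [5], and repeated halving [11]. We carry it out for all cost classes at once, so that the result is still a fractional MST. Rounding it by [17] gives violation two (Section 3).
- The second unit is lost because the new degrees may exceed $B_v$ by a tiny amount, which [17] must round up. We avoid this with a rounding algorithm that tolerates a small excess (Section 4). It uses the token counting of [4,12,17]. In addition, a vertex may delegate its constraint to two or three neighbors.

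## 2 Structure of MSTs

### 2.1 Cost Classes

Delete all edges that lie in no MST and rename the costs $1,\dots,k$. Let $G^{\le i}$ consist of the edges of cost at most $i$. A tree is an MST if and only if, for each $i$, its edges of cost $i$ form a maximal forest of $G^{\le i}/G^{\le i-1}$ [15, Lemma 2]. Hence the MSTs are the bases of a direct sum $M$ of $k$ graphic matroids. Let $r_M$ be its rank function.

We use Edmonds' packing theorem [16]. A multiset $H$ of edges contains $p$ disjoint bases of $M$ if and only if $|H\setminus Z|\ge p\,(n-1-r_M(Z))$ for all $Z\subseteq H$. Such bases can be found in polynomial time.

### 2.2 Faces of the LP Relaxation

For a point $x$ of the spanning tree polytope, let $\Phi(x)$ be the minimal face containing it. Every tree in $\Phi(x)$ lies in the support of $x$. If $x$ is a convex combination of MSTs, then every such tree is an MST. An edge is *fractional* if $0<x_e<1$.

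Call $S\subseteq V$ *tight* if $x(E(S))=|S|-1$, and let $\mathcal L$ be a maximal laminar family of tight sets. For a non-singleton $S\in\mathcal L$, let $K_S$ be the set of support edges joining different children of $S$. These sets partition the support, and $x(K_S)$ is the number of children of $S$ minus one.

By the standard uncrossing lemma [9,17], the directions of $\Phi(x)$ are exactly the vectors $z$ on the support with $z(K_S)=0$ for all $S$. An edge with $x_e=1$ is constant on $\Phi(x)$, so it forms a set $K_S$ by itself. The other sets $K_S$, which we call *blocks*, partition the fractional edges. This gives the following lemma.

**Lemma 1.** *We have $\dim\Phi(x)=\sum_K(|K|-1)$, where the sum is over blocks. Each block satisfies $|K|\ge2$ and $x(K)\ge1$. If a block $K_S$ has two edges, then $S$ has two children and every tree in $\Phi(x)$ contains exactly one of the two edges.*

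### 2.3 Shortcuts and Signings

Let $H$ be a connected multigraph on $V$. For $e=uv$ put $b_e=b_{uv}=\mathbf 1_u-\mathbf 1_v$, and let $L_H=\sum_e b_eb_e^T$. Symmetric matrices indexed by $V$ have $\mathbf 1$ in their kernel and act on $\mathbf 1^\perp$.

Let $\mathcal N$ be the cone of matrices $Z\succeq0$ for which the numbers $b_{uv}^TZb_{uv}$ satisfy the triangle inequalities. A matrix $Y\succeq0$ is a *shortcut* of $H$ if $\langle Y,Z\rangle\le\langle L_H,Z\rangle$ for all $Z\in\mathcal N$. Testing with the centered indicator vector of $S$ gives $\mathbf 1_S^TY\mathbf 1_S\le|\delta_H(S)|$.

The *conductance* of $e=uv$ is
$$\kappa_e(D)=\min\{z^TDz: z_u-z_v=1\}.$$
It is concave and monotone in $D$, and equals $1/(b_e^TD^{-1}b_e)$ when $D\succ0$.

A *hierarchy* is a laminar family containing $V$ and all singletons. It is *locally $h$-connected* if each non-singleton member induces an $h$-edge-connected subgraph. For a member $A\neq V$, let $O(A)$ be the set of edges joining $A$ to the rest of its parent.

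**Theorem 2** ([14b], hierarchy bound for the metric test cone). *There is a constant $h_0$ such that, for each integer $h\ge h_0$ and each locally $h$-connected hierarchy of $H$, some shortcut $Y\succ0$ satisfies*
$$\frac1{|O(A)|}\sum_{e\in O(A)}b_e^TY^{-1}b_e\le h^{-31/40}$$
*for every member $A\ne V$ with $|O(A)|\ge|\delta_H(A)|/h$.*

**Theorem 3.** *There are a constant $C_0$ and a polynomial time algorithm which, given rational vectors with $\sum_i v_iv_i^T=I$ and $\|v_i\|^2\le\rho$, finds signs $s_i$ with $\|\sum_i s_iv_iv_i^T\|\le C_0\sqrt\rho$.*

The existence of these signs is due to Marcus, Spielman and Srivastava [13]. The algorithm is the method of Ezeunala and Jiang, implemented in rational arithmetic in the appendix of [14b]. We need the algorithmic form only for our running time.

**Lemma 2.** *For $t=1,2$, let $a^t_e$ be rational vectors and $A_t\succ0$ a rational matrix, with $\sum_e a^t_e(a^t_e)^T\preceq A_t$ and $(a_e^t)^TA_t^{-1}a_e^t\le\rho$. In time polynomial in the input size and $1/\rho$ we can find signs $s_e$ such that, for both values of $t$,*
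$$\pm\sum_e s_e\,a^t_e(a^t_e)^T\preceq 8C_0\sqrt\rho\,A_t .$$

*Proof.* Choose rational $S_t$ with $I/4\preceq S_tA_tS_t^T\preceq I/2$, and put $v_e=(S_1a_e^1,S_2a_e^2)$. Then $\|v_e\|^2\le\rho$ and $\sum_e v_ev_e^T\preceq I$.

Write $I-\sum_e v_ev_e^T=\sum_j u_ju_j^T$ with polynomially many rational vectors $u_j$. This follows from an $LDL^T$ decomposition, with each pivot written as a sum of rational squares. Let $N\ge2/\rho$ be an even square. For each $j$ add a new coordinate, and add $N$ vectors $(u_j,\pm\mathbf e_j)/\sqrt N$, half with each sign. The enlarged system satisfies the hypothesis of Theorem 3, so we may sign it.

Let $\bar s_j$ be the average sign of the vectors added for $j$. It is a diagonal entry of the signed sum, so $|\bar s_j|\le C_0\sqrt\rho$. On the original coordinates the signed sum is $\sum_e s_ev_ev_e^T+\sum_j\bar s_ju_ju_j^T$. Hence $\|\sum_e s_ev_ev_e^T\|\le2C_0\sqrt\rho$. Restricting to the two diagonal blocks proves the lemma. ∎

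## 3 Weaker Algorithm

In this section we sparsify a fractional MST and deduce a version of Theorem 1 with degree violation two. Throughout, $p$ exceeds a sufficiently large absolute constant.

### 3.1 Many Trees of High Conductance

Let $H$ be a multigraph with $m$ edges that contains $p$ disjoint spanning trees. Put
$$\mathcal D=\{L_H+Y: Y\text{ is a shortcut of }H\},$$
$$h=\lfloor p/2\rfloor,\qquad \beta=16h^{-1/4},\qquad \tau=1/m.$$
The set $\mathcal D$ is convex and compact, and $\beta\le1/4$.

For a partition $\Pi$ of the vertices, let $\partial\Pi$ be the set of edges crossing it. The *strength* of a capacity vector $u$ is
$$\operatorname{str}(u)=\min_{|\Pi|\ge2}\frac{u(\partial\Pi)}{|\Pi|-1}.$$

**Lemma 3.** *Let $F\subseteq H$ and $u\in[\tau,1]^F$, with $\operatorname{str}(u)\ge\lambda$ and $h+1\le\lambda\le p$. For $D\in\mathcal D$ define*
$$u^D_e=\min\{1,\ u_e-\tau+2\tau\,\kappa_e(D)/\sqrt h\}\qquad(e\in F).$$
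*Then some $D\in\mathcal D$ has $\operatorname{str}(u^D)\ge\lambda-8\beta p\tau$.*

*Proof.* We work in the graph $F$. Since $u^D\ge u-\tau\ge0$, we always have $\operatorname{str}(u^D)\ge\lambda-1\ge h$.

For $\pi\in[0,1]^F$, let $\operatorname{mst}(\pi)$ be the minimum $\pi$-weight of a spanning tree. Let $\Pi_s$ be the partition into components of $\{e:\pi_e\le s\}$. For all capacities $u'\ge0$,
$$\operatorname{mst}(\pi)=\int_0^1(|\Pi_s|-1)\,ds,\qquad \pi\cdot u'\ge\int_0^1u'(\partial\Pi_s)\,ds. \tag{1}$$
Therefore $\operatorname{str}(u')$ is the minimum of $\pi\cdot u'$ over the convex set $\{\pi\in[0,1]^F:\operatorname{mst}(\pi)\ge1\}$. The minimum is attained at $\pi=\mathbf 1_{\partial\Pi}/(|\Pi|-1)$ for a suitable $\Pi$.

The function $\pi\cdot u^D$ is continuous, linear in $\pi$ and concave in $D$. It has a saddle point $(\pi^*,D^*)$, with value $\lambda^*=\max_D\operatorname{str}(u^D)$. Suppose that $\lambda^*<\lambda-8\beta p\tau$.

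Let $\mathcal C$ be the chain of nontrivial partitions $\Pi_s$ defined by $\pi^*$. By (1), every $\Pi\in\mathcal C$ satisfies
$$u^{D^*}(\partial\Pi)=\lambda^*(|\Pi|-1). \tag{2}$$
Splitting a part of $\Pi$ in two must add capacity at least $\lambda^*\ge h$ to the crossing edges. Capacities are at most one, so each non-singleton part is $h$-edge-connected in $F$. So is the whole graph.

Select a subchain $\Pi^1,\Pi^2,\dots$ of $\mathcal C$ as follows, writing $N_j=|\partial\Pi^j|$. Let $\Pi^1$ be the finest partition. Let $\Pi^{j+1}$ be the finest one with fewer than $N_j/2$ crossing edges, and stop when there is none. The parts of these partitions, together with the whole vertex set and the singletons, form a locally $h$-connected hierarchy of $F$.

Apply Theorem 2 to it. The resulting shortcut $Y$ of $F$ is also a shortcut of $H$. Put $D=L_H+Y$, and call $e$ *bad* if $\kappa_e(D)<\sqrt h$.

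An edge that crosses $\Pi^j$ but not the next selected partition lies in $O(A)$ for a part $A$ of $\Pi^j$. The parts with $|O(A)|<|\delta_F(A)|/h$ account for at most $2N_j/h$ such edges. For every other part, Markov's inequality shows that at most an $h^{-11/40}$ fraction of $O(A)$ is bad. So at most $4h^{-1/4}N_j$ of these edges are bad.

Summing a geometric series, $\partial\Pi^j$ contains at most $8h^{-1/4}N_j$ bad edges. For every $\Pi\in\mathcal C$, the set $\partial\Pi$ lies in some $\partial\Pi^j$ and has at least half its size. Hence at most a $\beta$ fraction of $\partial\Pi$ is bad.

Fix $\Pi\in\mathcal C$, and put $r=|\Pi|-1$ and $N=|\partial\Pi|$. In passing from $u$ to $u^D$, a bad edge loses at most $\tau$. Any other edge loses nothing, and it gains at least $\tau$ if $u_e\le1/2$. There are two cases.

- If $N\le8pr$, the total loss on $\partial\Pi$ is at most $8\beta p\tau r$.
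- Suppose $N>8pr$. By (2), $u(\partial\Pi)\le pr+1\le 2pr$, so fewer than $N/2$ crossing edges have $u_e>1/2$. At least $N/2-\beta N\ge\beta N$ edges gain $\tau$, and there is no net loss.

In both cases $u^D(\partial\Pi)\ge(\lambda-8\beta p\tau)r$. Now (1) gives $\pi^*\cdot u^D>\lambda^*$, contradicting the choice of the saddle point. ∎

**Lemma 4.** *In polynomial time we can find $D\in\mathcal D$ and $(1-O(p^{-1/4}))\,p$ disjoint spanning trees of $H$, all of whose edges have $\kappa_e(D)\ge\sqrt p/8$.*

*Proof.* Start with $F=H$ and $u\equiv1$. For $j=1,\dots,2m$, do the following.

1. Find $D_j\in\mathcal D$ that maximizes $\operatorname{str}(u^{D})$ up to an additive $\tau/2$.
2. Replace $u$ by $u^{D_j}$, rounded down to multiples of $\tau^2/2$.
3. Delete from $F$ the edges with $u_e<\tau$.

Step 1 takes polynomial time by the ellipsoid method [10]. The objective is concave and computable, and it has a polynomial Lipschitz constant because $D\succeq L_H$. The set of shortcuts is polynomially bounded and contains a ball of inverse polynomial radius around $L_H/2$. Weak separation over it is a semidefinite program over the matrices of trace one in $\mathcal N$.

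By Lemma 3, Steps 1 and 2 reduce our lower bound on the strength by at most $8\beta p\tau+\tau$ per round. All deletions together reduce it by at most $1$. The bound therefore stays at least $p-16\beta p-3\ge h+1$, and Lemma 3 applies in every round. Since $u\le1$, the final set $F$ contains the required number of trees by the Nash-Williams–Tutte theorem [16].

Let $D$ be the average of the matrices $D_j$. By concavity, every surviving edge satisfies
$$0\le u_e\le1+\sum_{j=1}^{2m}\Big(-\tau+\frac{2\tau\,\kappa_e(D_j)}{\sqrt h}\Big)\le-1+\frac{4\kappa_e(D)}{\sqrt h}.$$
Thus $\kappa_e(D)\ge\sqrt h/4\ge\sqrt p/8$. ∎

### 3.2 Halving a Packing of MSTs

**Lemma 5.** *Let $H$ be the multiset union of $p$ MSTs, and let $w\ge0$. In polynomial time we can find a submultiset $H''$ that is the union of $p''$ MSTs and satisfies*
$$\big(\tfrac12-O(p^{-1/4})\big)p\le p''\le \tfrac p2,\qquad w(H'')\le\tfrac12 w(H),$$
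$$|\delta_{H''}(S)|\le\big(\tfrac12+O(kp^{-1/4})\big)\,|\delta_H(S)|\quad\text{for all }S.$$

*Proof.* For each $i$ and each nontrivial component $Q$ of $G^{\le i}$, the edges of $H$ of cost at most $i$ contain $p$ disjoint spanning trees of $Q$. Apply Lemma 4 to these edges. Let $D$ be the sum of all resulting matrices, each extended by zeros. Then
$$L_H\preceq D,\qquad \mathbf 1_S^TD\,\mathbf 1_S\le2k\,|\delta_H(S)|. \tag{3}$$

The edges of cost $i$ in a spanning tree of $Q$ connect $Q$ after $G^{\le i-1}$ is contracted. Choosing a maximal forest among them in the contracted graph, for each $i$, $Q$ and tree, we obtain $p'=(1-O(p^{-1/4}))p$ disjoint MSTs. Let $H'$ be their union. By monotonicity of conductance, $b_e^TD^{-1}b_e\le8/\sqrt p$ for all $e\in H'$.

We next construct vectors that certify this packing. Represent $M$ by integer vectors $g_e\in\mathbb Z^{n-1}$, using reduced incidence matrices. Put $a_e=t_eg_e$, initially with $t_e=1$, and let $A=\sum_{e\in H'}a_ea_e^T$. Applying the Cauchy–Binet formula and taking the geometric mean over the $p'$ bases gives
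$$\det A\ge\prod_{e\in H'}t_e^{2/p'}. \tag{4}$$

Let $\eta=1/\lceil p^{1/4}\rceil$. While some $e$ has $a_e^TA^{-1}a_e>(1+\eta)/p'$, multiply $t_e$ by $1-\eta/4$. This multiplies $t_e^2$ by $1-s$ for some $s\in[\eta/4,\eta/2]$. The left side of (4) is multiplied by at most $e^{-s(1+\eta)/p'}$, and the right side by at least $e^{-(s+s^2)/p'}$. Their ratio starts at most $2^{|H'|}$ and falls by a factor of at least $e^{\eta^2/(8p')}$ each time. So after polynomially many steps,
$$a_e^TA^{-1}a_e\le(1+\eta)/p'\qquad(e\in H'). \tag{5}$$

Apply Lemma 2 to the systems $(b_e,D)$ and $(a_e,A)$, indexed by $e\in H'$, with $\rho=O(p^{-1/2})$. Let $J$ be the sign class of smaller $w$-weight. For some $\gamma=O(p^{-1/4})$,
$$L_J\preceq\tfrac12L_{H'}+\gamma D,\qquad \sum_{e\in J}a_ea_e^T\succeq(\tfrac12-\gamma)A.$$
The first inequality and (3) give the cut bound for $J$.

For $Z\subseteq J$, conjugate the second inequality by $A^{-1/2}$. Project orthogonally to the vectors $A^{-1/2}a_e$ with $e\in Z$, and take traces. By (5),
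$$|J\setminus Z|\cdot\frac{1+\eta}{p'}\ge(\tfrac12-\gamma)\,(n-1-r_M(Z)).$$
The packing theorem gives $(\frac12-O(p^{-1/4}))p$ disjoint MSTs in $J$. Keep at most $p/2$ of them and let $H''$ be their union. ∎

**Theorem 4.** *Let $x$ be a rational convex combination of MSTs, let $w\ge0$, and let $\zeta\in(0,1]$. In time polynomial in the input size and $1/\zeta$ we can find $p=O((k/\zeta)^4)$ MSTs whose average $x'$ satisfies*
$$w(x')\le(1+\zeta)w(x),\qquad x'(\delta(S))\le(1+\zeta)\,x(\delta(S))\quad\text{for all }S.$$
*Every tree in the support of $x'$ is $2p$-thin with respect to $x$.*

*Proof.* Write $x=\sum_j\lambda_jT_j$ with at most $|E|+1$ MSTs, and take $\lfloor N\lambda_j\rfloor$ copies of $T_j$, where $N=\lceil10(|E|+1)/\zeta\rceil$. The average of these trees is at most $(1+\zeta/9)x$ in every coordinate.

Apply Lemma 5 as long as the number $p$ of trees is at least $p_0=(C_1k/\zeta)^4$, where $C_1$ is a large constant. Each application multiplies the weight and every cut value of the average by at most $1+O(kp^{-1/4})$. Since $p$ at least halves each time, the product of these factors is $\exp(O(kp_0^{-1/4}))\le1+\zeta/2$. Finally, $(1+\zeta/9)(1+\zeta/2)\le1+\zeta$.

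Every edge in the support has $x'_e\ge1/p$. So a tree $T$ in the support satisfies $|\delta_T(S)|\le p\,x'(\delta(S))\le2p\,x(\delta(S))$. ∎

For $x\in MST_{LP}$ and $\zeta=1/B$, Theorem 4 gives $x'(\delta(v))\le B_v+1$. The algorithm of [17], run on the support of $x'$, returns an $O((kB)^4)$-thin MST with degrees at most $B_v+2$. Decreasing $\zeta$ does not help this argument, because any positive excess is rounded up to a full unit.

## 4 A Refined Rounding by Delegation

Put $\theta=10^{-4}$ and $\sigma=1/100$.

**Theorem 5.** *Let $x$ be a rational point of the spanning tree polytope, and let $B_v$ be integers with $x(\delta(v))\le B_v+\theta$. For any weights $w$, we can find in polynomial time a tree $T\in\Phi(x)$ with $w(T)\le w(x)$ and $\deg_T(v)\le B_v+1$ for all $v$.*

### 4.1 The Algorithm

Write $y_e=1-x_e$ for the current point $x$, and let $\delta_x(v)$ be the set of support edges at $v$. Each vertex has a status, which determines its constraint. When a vertex $v$ stops being ordinary, we record the set $N_v=\delta_x(v)$.

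- An *ordinary* vertex requires $x(\delta(v))\le B_v+\theta$. It is *critical* if $|\delta_x(v)|=B_v+2$. A critical vertex has $y(\delta_x(v))\ge2-\theta$.
- A *center* $v$ has a set $A\subseteq N_v$ of two or three *spokes*, and requires $y(A)\ge3/2$.
- A *delegate* $u$ is the other end of a spoke $e\in A$, and requires
$$\tfrac12\,y(N_u\setminus e)+y_e-\tfrac5{12}\big(2-y(A\setminus e)\big)\ge1+\sigma. \tag{6}$$
 The subtracted term is non-negative.
- A *funded* vertex has shares $s_{v,e}\in[0,1]$, and requires $\sum_{e\in N_v}s_{v,e}\,y_e\ge1+\sigma$.
- A *settled* vertex has no constraint.

**Algorithm Delegate-and-Round**

1. Make every vertex ordinary.
2. Apply the first applicable rule below, until none applies.
   - **(R1)** If $v$ is not settled and every tree in $\Phi(x)$ has degree at most $B_v+1$ at $v$, settle $v$. If $v$ was a center, its remaining delegates become funded. Each takes share $1$ on its spoke and $1/2$ on its other edges.
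   - **(R2)** If a center has $y(A)=3/2$, then it and its remaining delegates become funded. For $e\in A$, let $s_e$ be the largest multiple of $1/60$ in $[0,1]$ with $s_ey_e\le\frac5{12}(\frac12+y_e)$. The center takes share $s_e$ on each spoke and $0$ elsewhere. Each delegate takes $1-s_e$ on its spoke and $1/2$ elsewhere.
   - **(R3)** Let $v$ be critical with at most three fractional edges, and let $A$ consist of those with $y_e\ge1/7$. If the other ends of all edges in $A$ are critical, make $v$ a center with spokes $A$, and make those ends its delegates.
3. If $x$ is integral, return it. Otherwise replace $x$ by an extreme point that minimizes $w$ over the points of $\Phi(x)$ satisfying the current constraints. Go to Step 2.

Only critical vertices become centers or delegates, and only these become funded. If such a vertex loses a support edge, (R1) settles it. Hence, whenever (R1) does not apply, every critical, center, delegate or funded vertex $v$ has the following property:

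$(*)$ We have $|\delta_x(v)|=B_v+2$, and some tree in $\Phi(x)$ contains all of $\delta_x(v)$.

For the last three statuses we also have $N_v=\delta_x(v)$. By $(*)$, no two edges of $\delta_x(v)$ are parallel, so the delegates in (R3) are distinct.

**Lemma 6.** *After each rule, the current point satisfies all constraints.*

*Proof.* For (R1), drop the subtracted term in (6).

For (R2), we have $2-y(A\setminus e)=\frac12+y_e$. The choice of $s_e$ and (6) then give each delegate its new constraint. For the center, put $\varphi(t)=\min\{t,\frac5{12}(\frac12+t)\}$, which is concave with $\varphi(0)=0$. The vertices of the polytope $\{t\in[0,1]^3:t_1+t_2+t_3=3/2\}$ are the permutations of $(1,\frac12,0)$. Adding a zero coordinate if $|A|=2$, we get
$$\sum_{e\in A}s_ey_e\ge\varphi(1)+\varphi(\tfrac12)-\frac{y(A)}{60}=\frac{25}{24}-\frac1{40}>1+\sigma .$$

For (R3), the values $y_e$ on the fractional edges at $v$ are below one and sum to at least $2-\theta$. So at most one of them is below $1/7$, we have $|A|\in\{2,3\}$, and $y(A)>2-\theta-\frac17>\frac32$. Each delegate was critical, so the left side of (6) is at least
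$$1-\tfrac\theta2+\tfrac12y_e-\tfrac5{12}\big(2-y(A\setminus e)\big).$$

If $|A|=3$, then $2-y(A\setminus e)\le y_e+\theta$. The expression is at least $1-\theta+y_e/12\ge1+\frac1{84}-\theta$.

If $A=\{e,f\}$, then $x_e+x_f<\frac17+\theta$. The expression equals
$$1+\tfrac1{12}-\tfrac\theta2-\tfrac12x_e-\tfrac5{12}x_f\ \ge\ 1+\tfrac1{84}-\theta.$$
In both cases it exceeds $1+\sigma$. ∎

### 4.2 Counting Tight Constraints

**Lemma 7.** *If no rule applies and $x$ is not integral, then fewer than $\dim\Phi(x)$ vertex constraints are tight.*

*Proof.* Let $d=\dim\Phi(x)\ge1$, and let $F$ be the set of fractional edges. Let $a$ be the number of critical vertices, and $a_3$ the number of those with at most three fractional edges. Let $b$ count the delegates, the funded vertices and the non-critical ordinary vertices. No center has a tight constraint, by (R2). It suffices to prove $d>a+b$.

*Tokens.* By Lemma 1, $d\ge\sum_K(|K|-x(K))=y(F)$. Give each $e\in F$ an amount $y_e$ of tokens, and distribute them as follows.

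- An ordinary end takes half.
- A funded end takes its share.
- A delegate takes all the tokens of its spoke and half of those of its other edges.
- Centers and settled vertices take nothing.

A share exceeds $1/2$ only on a present or former spoke, and there the two shares sum to at most one. So no edge gives away more than it has.

Each critical vertex receives at least $1-\theta/2$. Each vertex counted by $b$ receives at least $1+\sigma$. For funded vertices and delegates this follows from their constraints. A non-critical ordinary vertex has at least $B_v+3$ support edges, so it receives at least $(3-\theta)/2$.

Put $R=d-(1-\theta/2)a$. The tokens not given to critical vertices total at most $R$. Since (R3) does not apply, each vertex counted by $a_3$ has an edge with $y_e\ge1/7$ whose other end is not critical. These edges are distinct, and half of the tokens of each are not given to critical vertices. Therefore
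$$b\le R/(1+\sigma),\qquad a_3\le14R. \tag{7}$$

*Blocks.* Let $z$ be the number of ends of fractional edges at non-critical vertices. A critical vertex has at least two fractional edges, so $2|F|\ge4a-2a_3+z$. By Lemma 1, $4d=2|F|+\sum_K(2|K|-4)$. Together with (7), this gives
$$z+\sum_K(2|K|-4)\le4(d-a)+2a_3\le32R. \tag{8}$$

Call a block *full* if it has two edges and all their ends are critical. By Lemma 1 and $(*)$, the two edges of a full block $K_S$ have no common end. So each of the two children of $S$ contains at least two critical vertices.

The members of $\mathcal L$ containing at least two critical vertices, if there are any, form a rooted tree with at most $a/2$ leaves. Each full block gives a branching node of this tree. Hence there are at most $a/2$ full blocks.

At most $z$ other blocks have two edges, and $|K|-1\le2|K|-4$ when $|K|\ge3$. So Lemma 1 and (8) give $d\le a/2+32R$. Substituting $d=R+(1-\theta/2)a$ yields $a\le63R$. In particular $R>0$, because $d\ge1$. Finally,
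$$d-a-b\ \ge\ R-\frac{\theta a}2-\frac R{1+\sigma}\ \ge\ R\Big(\frac1{101}-\frac{63}{20000}\Big)>0.\qquad∎$$

*Proof of Theorem 5.* By Lemma 6, the current point is feasible for the LP in Step 3. Hence $w(x)$ never increases, and the faces $\Phi(x)$ are nested.

Suppose Step 3 produces a non-integral point to which no rule applies. By Lemma 7, some nonzero direction of $\Phi(x)$ preserves all tight vertex constraints. This is impossible at an extreme point. So each LP solution is followed by termination or by a change of status.

Each vertex changes status at most three times, so we solve $O(n)$ LPs. Their coefficients have bounded denominators, and the spanning tree constraints can be separated efficiently. The test in (R1) is also a linear optimization over $\Phi(x)$. The running time is therefore polynomial.

At termination $x$ is a tree. An unsettled vertex would have degree at least $B_v+2$, and $y$ would vanish on its support edges. This violates the constraint of each of the four unsettled statuses. Hence every vertex is settled and has degree at most $B_v+1$. ∎

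## 5 Thin MSTs Using the Refined Rounding

**Algorithm Sparsify-and-Delegate**

1. If $MST_{LP}$ is empty, report that the bounds are infeasible. Otherwise let $x$ be the prescribed point.
2. Apply Theorem 4 with $\zeta=\theta\varepsilon$ to obtain $x'$.
3. Apply Theorem 5 to $x'$ with the bounds $B'_v=B_v+\lfloor\varepsilon B_v\rfloor$, and return the tree $T$.

*Proof of Theorem 1.* Step 3 is valid because
$$x'(\delta(v))\le B_v+\theta\varepsilon B_v\le B_v+\theta(\lfloor\varepsilon B_v\rfloor+1)\le B'_v+\theta .$$
Hence $\deg_T(v)\le B'_v+1=\lfloor(1+\varepsilon)B_v\rfloor+1$.

The point $x'$ is an average of MSTs and $T\in\Phi(x')$. So $T$ is an MST in the support of $x'$, and it is $O((k/\varepsilon)^4)$-thin by Theorem 4. Also $w(T)\le w(x')\le(1+\varepsilon)w(x)$.

For $\varepsilon=1/(B+1)$ we have $B'_v=B_v$ for all $v$. Since $B\le n-1$, the running time is then polynomial in the input size. ∎

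*Proof of Corollaries 1 and 2.* For Corollary 1, apply Theorem 1 with unit costs, so that $k=1$, and use the given costs as $w$.

For Corollary 2, the Nash-Williams–Tutte theorem gives a point $x$ of the spanning tree polytope with $x_e\le2/\ell$ for every edge. Apply Theorem 1 with unit costs, $B_v=2$ and $\varepsilon=1/3$. ∎

## References

1. N. Anari and S. Oveis Gharan. Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP. FOCS 2015.
2. A. Asadpour, M. Goemans, A. Mądry, S. Oveis Gharan and A. Saberi. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. *Operations Research*, 2017.
3. N. Bansal. On a generalization of iterated and randomized rounding. STOC 2019. arXiv:1811.01597.
4. N. Bansal, R. Khandekar and V. Nagarajan. Additive guarantees for degree bounded directed network design. STOC 2008.
5. F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 1998.
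6. S. Bhattacharya, E. Farokhnejad, T. Saranurak and H. Wang. Faster algorithms for minimum degree spanning tree. arXiv:2607.11413, 2026.
7. J. Blauth and R. Zenklusen. A framework for cost-preserving rounding with applications to laminar thin trees. arXiv:2611.18399, 2026.
8. M. Fürer and B. Raghavachari. Approximating the minimum-degree Steiner tree to within one of optimal. *Journal of Algorithms*, 1994.
9. M. Goemans. Minimum bounded degree spanning trees. FOCS 2006.
10. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
11. N. Harvey and N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. SODA 2014.
12. T. Király, L. C. Lau and M. Singh. Degree bounded matroids and submodular flows. *Combinatorica*, 2012.
13. A. Marcus, D. Spielman and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 2015.
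14. OpenAI. (a) The strong thin tree conjecture. (b) A polynomial-time construction of strong thin trees. Preprints, September 2026, github.com/openai/math.
15. R. Ravi and M. Singh. Delegate and conquer: An LP-based approximation algorithm for minimum degree MSTs. ICALP 2006.
16. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.
17. M. Singh and L. C. Lau. Approximating minimum bounded degree spanning trees to within one of optimal. *Journal of the ACM*, 2015.
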